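# How Many Variables Does Causal Discovery in a Mixture Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

When data are pooled from $k$ unlabeled populations, the population label confounds every observed variable. Mazaheri, Gordon, Rabani and Schulman showed that a causal DAG of maximum degree $\Delta$ is nevertheless generically identifiable, up to Markov equivalence, from roughly $\Delta^3\lg k$ binary variables. They left necessity open. We prove that the true threshold is $\Delta+\max\{\Delta,\lg k\}$, up to a logarithmic lower-order term. Our upper and lower bounds differ by an absolute constant when $k\ge\Delta2^\Delta$, and for two populations the threshold is exactly $2\Delta+3$. The upper bound holds for all finite alphabets and allows each population its own DAG. It also identifies the number of populations and the distribution within each. The proof reduces identifiability to a second-order rank condition, which can be checked at a mixture of product distributions.

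## 1 INTRODUCTION

A causal directed acyclic graph (DAG) constrains the distribution of its variables through conditional independence. When all common causes are observed, these constraints generically determine the Markov equivalence class (MEC) of the graph (Spirtes et al., 2000). Pooling several populations removes the constraints, because the unrecorded population label is a parent of every variable.

A label with few values can hide only so much. Mazaheri et al. (2026) made this precise for a label with $k$ values and a DAG of maximum degree $\Delta$ on $n$ binary variables. Their algorithm recovers the MEC for almost all parameters when

$$n\ge(\Delta^3+2\Delta^2+4\Delta+2)\lceil\lg(k+1)\rceil+2\Delta^2+2\Delta^3. \tag{1}$$

We know of no better bound. The powers of $\Delta$ in (1) come from isolating groups of variables by conditioning on their neighborhoods. We work with the whole joint distribution, and find that the costs of degree and of confounding add rather than multiply.

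### 1.1 Problem Statement

The observed variables are indexed by $\mathbf V=\{1,\dots,n\}$. Variable $v$ has a finite alphabet $\mathcal X_v$ with at least two symbols, and $\mathcal X=\prod_v\mathcal X_v$. A DAG $G$ with conditional probability tables $q=(q_v)$ defines the distribution

$$p_q(x)=\prod_v q_v(x_v\mid x_{\mathrm{Pa}(v)}).$$

A *structure* is a list $\mathbf G=(G_1,\dots,G_k)$ of DAGs on $\mathbf V$, one for each latent class. Its parameter $\theta=(\pi_u,q^u)_{u\le k}$ gives each class a weight and a set of tables. We observe only

$$\Phi_{\mathbf G}(\theta)=\sum_{u=1}^k\pi_u\,p_{q^u}.$$

We write $\Phi_G$ when all $k$ classes share the DAG $G$.

Let $\Theta_{\mathbf G}$ be the set of parameters whose weights and table entries are positive. We do not require the weights to sum to one, and we normalize $\Phi_{\mathbf G}(\theta)$ whenever it is read as a distribution. This has no effect on statements about almost every parameter. The set $\Theta_{\mathbf G}$ is open in an affine space of dimension

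$$D(\mathbf G)=\sum_{u=1}^k\Big(1+\sum_v(|\mathcal X_v|-1)\prod_{w\in\mathrm{Pa}^{G_u}(v)}|\mathcal X_w|\Big).$$

**Definition 1.** The triple $(n,\Delta,k)$ is *generically identifiable* if some map from distributions on $\{0,1\}^n$ to MECs has the following property. For every DAG $G$ of maximum degree at most $\Delta$, it sends $\Phi_G(\theta)$ to the MEC of $G$ for Lebesgue-almost every $\theta$. We let $n^*(\Delta,k)$ be the least $n_0$ such that this holds for all $n\ge n_0$.

This is the guarantee that the algorithm of Mazaheri et al. provides. Our upper bound establishes a stronger property.

**Definition 2.** A structure $\mathbf G$ is *identifiable by parsimony* if the following holds for almost every $\theta\in\Theta_{\mathbf G}$. Let $\mathbf H=(H_1,\dots,H_\ell)$ be any structure with $D(\mathbf H)\le D(\mathbf G)$, and let $\eta$ in the closure $\overline\Theta_{\mathbf H}$ satisfy $\Phi_{\mathbf H}(\eta)=\Phi_{\mathbf G}(\theta)$. Then $\ell=k$ and, after relabeling, corresponding classes have the same weight, the same distribution, and Markov equivalent DAGs.

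The competitor in Definition 2 may have any degree, any number of classes and non-generic parameters. Some restriction on it is unavoidable, since one can always add an inactive edge or split a class in two. If every shared structure of degree at most $\Delta$ is identifiable by parsimony, then Definition 1 is met by reading the MEC from a representation with the fewest parameters.

**Assumptions.** Throughout, $\Delta\ge1$ and $k\ge2$. Degree counts both parents and children. The class label is the only latent variable, and the tables are unrestricted.

### 1.2 Contributions

**The Threshold.** Theorems 1 and 2 below give sufficient and necessary conditions for identifiability. Together they yield the following.

**Corollary 1.** *Let $\lambda=\Delta+\lg k+\lg(\Delta+\lg k)$. Then*

$$\max\{2\Delta+2,\ \lambda-6\}\ <\ n^*(\Delta,k)\ \le\ \big\lceil\max\{2\Delta+2\lg\Delta+9,\ \lambda+3\}\big\rceil .$$

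*In particular, $n^*(\Delta,k)=(1+o(1))(\Delta+\max\{\Delta,\lg k\})$ as $\Delta+k\to\infty$. If $k\ge\Delta2^\Delta$, then $|n^*(\Delta,k)-\lambda|<9$. For two classes, $n^*(\Delta,2)=2\Delta+3$.*

The upper bound is smaller than (1) for all $\Delta$ and $k$. The table gives some values of the bounds on $n^*$.

| $\Delta$ | $k$ | Upper bound (1) | Upper bound, Theorem 1 | Lower bound, Theorem 2 |
|---|---|---|---|---|
| 2 | 2 | 76 | 7 | 7 |
| 3 | 10 | 308 | 15 | 9 |
| 5 | 100 | 1679 | 20 | 13 |
| 10 | 1000 | 14620 | 31 | 23 |

**Recovery of the Whole Mixture.** Theorem 1 proves identifiability by parsimony. Thus $k$ need not be known, the classes need not share a graph, and the joint distribution of the observed variables and the label is determined up to relabeling. A consistent estimator follows (Corollary 2). The estimator is an exhaustive search, so our improvement concerns the number of variables and not the running time.

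**Two Obstructions.** Each term in the lower bound has its own cause. If two cliques cover the variables, the classes can be recombined so as to create or erase an edge. If $k$ is at least a constant times $2^{n-\Delta}/n$, mixtures over a sparse DAG already fill an open set of distributions.

### 1.3 Related Works

**Mixtures of Products.** For the empty graph, Allman et al. (2009) proved generic identifiability from $2\lceil\lg k\rceil+1$ binary variables. Bocci et al. (2014) extended this to $k$ close to $2^n/(n+1)$. For fixed $\Delta$, our bound reaches the same order of $k$ with the graphs unknown.

**Mixtures of Graphical Models.** The closest work is Mazaheri et al. (2026), which builds on the rank tests of Anandkumar et al. (2012). For a known DAG, Gordon et al. (2023) recover the parameters from $(\Delta+1)^4N_{\rm mp}$ variables, where $N_{\rm mp}$ is the number needed for mixtures of products. For a known undirected graph, Stanghellini and Vantaggi (2013) study local identifiability with two classes, and Alexandr et al. (2024) compute dimensions of mixtures of decomposable models. Saeed et al. (2020) recover a union of class-specific DAGs from the conditional independences that survive mixing. Lee and Gu (2026) estimate class-specific graphs in a Gaussian copula model with a shared block structure.

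**Secant Varieties.** We adapt two ideas from this literature.

- The first derives uniqueness of a decomposition from the behavior of its tangent space. It is the tangential contact locus method of Chiantini and Ottaviani (2012), and our rigidity condition is a form of the Hessian criterion of Chiantini et al. (2014). Massarenti and Mella (2022) give a related criterion.
- The second is the stationarity argument of Ådlandsvik (1988) and Nenashev (2017). Taveira Blomenhofer and Casarotti (2023, 2025) developed it for group-invariant varieties and their joins. Lemma 4 is an instance of their argument, and we include a proof for completeness.

These results do not apply directly. The uniqueness criteria compare decompositions within one fixed model, whereas we must compare different models. Moreover, a Bayesian network model is generally not invariant under changes of basis in each variable. Lemma 2 addresses the first difficulty, and Lemmas 3 and 5 address the second. The use of Hamming codes to place tangent spaces, as in our second lower bound, goes back to Catalisano et al. (2002); see also Draisma (2008).

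## 2 PRELIMINARIES

**Notation.** We write $\lg=\log_2$ and $F_v=\mathrm{Pa}(v)\cup\{v\}$. A *non-neighbor* of $v$ is a vertex other than $v$ that is not adjacent to it. For a DAG $G$, put

$$\mathcal C_v=\{S: v\in S\subseteq F_v\},\qquad \mathcal C(G)=\{\emptyset\}\cup\bigcup_v\mathcal C_v,\qquad \mathcal K(G)=\{S:S\subseteq F_v\text{ for some }v\}.$$

The collections $\mathcal C_v$ are disjoint, because $v$ is the last vertex of each member of $\mathcal C_v$ in any topological order. The collection $\mathcal C(G)$ is the support of the characteristic imset of Studený et al. (2010). Its downward closure is $\mathcal K(G)$.

**Expansion Around a Product.** Let $\mathbb T=\bigotimes_v\mathbb R^{\mathcal X_v}$ be the space of real functions on $\mathcal X$, and let $\mathbf 1_x$ be the point mass at $x$. Let $Z_v\subset\mathbb R^{\mathcal X_v}$ consist of the vectors with sum zero. For a product distribution $p=\bigotimes_vp_v$, define

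$$E_S(p)=\bigotimes_{v\in S}Z_v\otimes\bigotimes_{v\notin S}\mathbb Rp_v,\qquad E_{\mathcal F}(p)=\bigoplus_{S\in\mathcal F}E_S(p).$$

Since $\mathbb R^{\mathcal X_v}=\mathbb Rp_v\oplus Z_v$, we have $\mathbb T=\bigoplus_SE_S(p)$. We call the part of a tensor in $E_S(p)$ its *$S$-component*. If $\mathcal K$ is closed under taking subsets, then

$$E_{\mathcal K}(p)=\sum_{S\in\mathcal K}\ \bigotimes_{v\in S}\mathbb R^{\mathcal X_v}\otimes\bigotimes_{v\notin S}\mathbb Rp_v. \tag{2}$$

**Standard Facts.** We use the following.

- **(F1)** A matrix with polynomial entries attains its maximum rank outside the zero set of a nonzero polynomial, and hence almost everywhere.
- **(F2)** If $B\subseteq\mathbb R^a\times\mathbb R^b$ is semialgebraic and its projection to $\mathbb R^a$ has positive measure, then $B$ contains the graph of a $C^1$ map on a nonempty open subset of $\mathbb R^a$. This combines definable choice with $C^1$ cell decomposition (van den Dries, 1998, Chapters 6 and 7).
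- **(F3)** A conditional independence holds in $p_q$ for all tables $q$ if and only if the corresponding d-separation holds in $G$ (Meek, 1995). Any two nonadjacent vertices are d-separated by some set. Each conditional independence is a system of homogeneous quadratic equations on $\mathbb T$.

**Outline of the Argument.** Section 3 shows that one parameter satisfying a rank condition is enough for identifiability by parsimony. Section 4 finds such a parameter among the mixtures of products. Section 5 proves the lower bounds. The longer proofs are in Appendix B.

## 3 RIGIDITY

### 3.1 A Second-Order Rank Condition

Fix $\mathbf G$, write $\Phi=\Phi_{\mathbf G}$, and let $W(\theta)$ be the image of the differential $d\Phi_\theta$. Every direction in parameter space is the sum of a *weight direction*, which changes only weights, and a *table direction*, which changes only tables.

**Definition 3.** A parameter $\theta\in\Theta_{\mathbf G}$ is *rigid* if

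- **(R1)** $d\Phi_\theta$ is injective, and
- **(R2)** every direction $\xi$ with $\partial_\xi\partial_\zeta\Phi(\theta)\in W(\theta)$ for all directions $\zeta$ is a weight direction.

Weight directions always satisfy the inclusion in (R2), since $\Phi$ is linear in the weights and they are nonzero. So (R2) says that no nonzero table direction satisfies it.

**Lemma 1.** *If one parameter is rigid, then almost every parameter is rigid. The rigid parameters form a semialgebraic set.*

*Proof.* Let $D=D(\mathbf G)$, and let $\partial_1,\dots,\partial_D$ be the coordinate derivatives. Rigidity is equivalent to injectivity of the linear map

$$(\xi,\omega_1,\dots,\omega_D)\longmapsto\big(\partial_\xi\partial_a\Phi(\theta)-d\Phi_\theta(\omega_a)\big)_{a\le D},$$

where $\xi$ is a table direction and the $\omega_a$ are arbitrary directions. Its matrix is polynomial in $\theta$, so (F1) applies. ∎

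**Lemma 2.** *A structure that has a rigid parameter is identifiable by parsimony.*

The proof is in Appendix B.1. The idea is that rescaling one class of a competing representation does not move $W$. By (R2), this can change only the true weights, so each competing class lies in the span of the true classes. Differentiating once more shows that it is a sum of true classes, and conditional independence rules out sums of two or more.

### 3.2 Derivatives at Product Distributions

A positive product distribution $p$ belongs to every DAG model, through the tables $q_v(\cdot\mid x_{\mathrm{Pa}(v)})=p_v$. No edge is active at these tables, but the derivatives still record the graph.

For each vertex $w$, fix a nonzero $z_w\in Z_w$. Let $\zeta_w$ be the direction that adds $z_w$ to every conditional distribution in the table of $w$. Let $\sigma_w:\mathbb T\to\mathbb T$ be multiplication by $z_w(x_w)/p_w(x_w)$. If $w\notin S$, then $\sigma_w$ maps $E_S(p)$ injectively into $E_{S\cup\{w\}}(p)$.

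**Lemma 3.** *Write $\mathcal C=\mathcal C(G)$. At the tables of a positive product distribution $p$, the following hold.*

*(a) The map $\xi\mapsto\partial_\xi p_q$ is an isomorphism from table directions onto $E_{\mathcal C\setminus\{\emptyset\}}(p)$.*

*(b) If $t_S$ denotes the $S$-component of $\partial_\xi p_q$, then $\partial_\xi\partial_{\zeta_w}p_q$ is congruent modulo $E_{\mathcal C}(p)$ to*

$$h_w=\sum_{\substack{S\in\mathcal C\setminus\{\emptyset\}\\ S\cup\{w\}\notin\mathcal C}}\sigma_wt_S .$$

*(c) If $S\in\mathcal C_v$ and $w$ is a non-neighbor of $v$, then $S\cup\{w\}\notin\mathcal C$. Hence $t_S=0$ whenever the $(S\cup\{w\})$-component of $h_w$ vanishes.*

*Proof.* (a) We have $\partial_\xi p_q=\sum_v\tau_v$, where

$$\tau_v(x)=\xi_v(x_v\mid x_{\mathrm{Pa}(v)})\prod_{i\ne v}p_i(x_i).$$

The only constraint on $\xi_v$ is that it sums to zero over $x_v$. As $p$ is positive, $\xi_v\mapsto\tau_v$ is an isomorphism onto

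$$Z_v\otimes\bigotimes_{i\in\mathrm{Pa}(v)}\mathbb R^{\mathcal X_i}\otimes\bigotimes_{i\notin F_v}\mathbb Rp_i=E_{\mathcal C_v}(p). \tag{3}$$

The claim follows because the $\mathcal C_v$ are disjoint.

(b) Since $p_q$ is linear in each table, $\partial_\xi\partial_{\zeta_w}p_q=\sum_{v\ne w}\sigma_w\tau_v$. If $w\in\mathrm{Pa}(v)$, then $\sigma_w$ preserves the space (3), so that term can be dropped. The remaining terms are the $\sigma_wt_S$ with $S\in\mathcal C_v$ and $w\notin F_v$. Dropping those with $S\cup\{w\}\in\mathcal C$ leaves exactly $h_w$, because $S\in\mathcal C_v$ and $S\cup\{w\}\notin\mathcal C$ together imply $w\notin F_v$.

(c) The last vertex of $S\cup\{w\}$ is $v$ or $w$. If this set were in $\mathcal C$, one of the two would be a parent of the other. ∎

Call $\theta$ a *product parameter* if its classes are positive product distributions $p^1,\dots,p^k$. Lemma 3(a) then gives

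$$W(\theta)=\sum_uE_{\mathcal C(G_u)}(p^u), \tag{4}$$

and (R1) holds exactly when this sum is direct.

Now let $\xi$ be a table direction satisfying the inclusion in (R2). Form $h_w^u$ as in Lemma 3 from the part of $\xi$ in class $u$. Taking $\zeta=\zeta_w$ in class $u$ gives

$$h^u_w\in W(\theta)\quad\text{for all }u,w. \tag{5}$$

Suppose that every vertex has a non-neighbor in every $G_u$. By parts (a) and (c), (R2) then follows once we show that (5) forces every $h^u_w$ to vanish.

## 4 IDENTIFICATION

### 4.1 Independent Tangent Spaces

The group $\Gamma=GL_2(\mathbb R)^n$ acts on $(\mathbb R^2)^{\otimes n}$ one factor at a time. It need not preserve a DAG model, but it carries each space (2) to another of the same form. This is the reason for enlarging $\mathcal C(G)$ to $\mathcal K(G)$.

**Lemma 4.** *Let $A_1,\dots,A_k$ be subspaces of $(\mathbb R^2)^{\otimes n}$, one of dimension at most $2N$ and the others of dimension at most $N$. If $2^n\ge N(k+2N)$, then $g_1A_1+\dots+g_kA_k$ is direct for almost every $g\in\Gamma^k$.*

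The proof is in Appendix B.2.

**Lemma 5.** *Let $\mathcal K_1,\dots,\mathcal K_k$ be collections of subsets of $\mathbf V$, each closed under taking subsets. Suppose one has at most $2N$ members, the others have at most $N$, and $2^n\ge N(k+2N)$. Then, for any alphabets, $\sum_uE_{\mathcal K_u}(p^u)$ is direct for almost every tuple of product distributions.*

*Proof.* The spaces $E_S(p)$ make sense whenever each $p_v$ has sum one, and they have bases that are polynomial in $p$. By (F1) it suffices to find one tuple for which the sum is direct, with negative entries allowed.

First let the alphabets be binary, so that $\dim E_{\mathcal K}(p)=|\mathcal K|$. Fix $p$ and apply Lemma 4 to $A_u=E_{\mathcal K_u}(p)$. For almost every $g$, each vector $g_{u,v}p_v$ also has nonzero sum. Rescale it to a vector $p^u_v$ of sum one. By (2), $g_uA_u=E_{\mathcal K_u}(p^u)$, as required.

For general alphabets, call two symbols of each alphabet $0$ and $1$, and extend these vectors $p_v^u$ by zeros. Suppose $\sum_ut_u=0$ with $t_u\in E_{\mathcal K_u}(p^u)$, and fix $x\in\mathcal X$. Define $L_v:\mathbb R^{\mathcal X_v}\to\mathbb R^2$ by

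$$L_va=\begin{cases}(a(0),a(1))&\text{if }x_v\in\{0,1\},\\ (a(x_v),0)&\text{otherwise,}\end{cases}$$

and put $L=\bigotimes_vL_v$. Each $L_v$ sends $p^u_v$ to its binary version or to zero. By (2), $Lt_u$ therefore lies in the binary space $E_{\mathcal K_u}(p^u)$. The binary case gives $Lt_u=0$ for every $u$. Since $t_u(x)$ is an entry of $Lt_u$ and $x$ was arbitrary, $t_u=0$. ∎

**Lemma 6.** *Suppose that, for each $u$, every vertex has a non-neighbor in $G_u$ and $|\mathcal K(G_u)|\le N$. If $2^n\ge N(k+2N)$, then $\mathbf G$ has a rigid parameter.*

*Proof.* Put $\mathcal K_u=\mathcal K(G_u)$ and $\mathcal K_u^w=\mathcal K_u\cup\{S\cup\{w\}:S\in\mathcal K_u\}$. The latter is closed under taking subsets and has at most $2N$ members. By Lemma 5, there is a product parameter $\theta$ at which

$$E_{\mathcal K^w_u}(p^u)+\sum_{u'\ne u}E_{\mathcal K_{u'}}(p^{u'})$$

is direct for every pair $(u,w)$. Then (4) is direct, which gives (R1). Directness also gives

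$$W(\theta)\cap E_{\mathcal K_u^w}(p^u)=E_{\mathcal C(G_u)}(p^u).$$

Under (5), $h^u_w$ lies in this intersection. By definition it has no components indexed by $\mathcal C(G_u)$, so it vanishes. This gives (R2). ∎

### 4.2 Two Classes

For two classes the relevant intersections can be computed in an explicit basis. Appendix B.3 does this and proves the following.

**Lemma 7.** *If $G_1$ and $G_2$ have maximum degree at most $\Delta$ and $n\ge2\Delta+3$, then $(G_1,G_2)$ has a rigid parameter.*

### 4.3 The Vertex Requirement

**Theorem 1.** *Let $G_1,\dots,G_k$ be DAGs of maximum degree at most $\Delta$ on $n$ variables with arbitrary finite alphabets. Suppose that*

$$2^n\ \ge\ kn2^\Delta+2n^24^\Delta, \tag{6}$$

*or that $k=2$ and $n\ge2\Delta+3$. Then $(G_1,\dots,G_k)$ is identifiable by parsimony. In particular, $(n,\Delta,k)$ is generically identifiable.*

*Proof.* By Lemma 2 it suffices to find a rigid parameter. Lemma 7 covers the second case, so assume (6). Then $n\ge\Delta+2$, and every vertex has a non-neighbor.

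Let $G$ be one of the DAGs. If $v$ has $d$ parents, then $F_v$ has $\phi(d)=2^{d+1}-d-2$ subsets with at least two elements. The function $\phi$ is convex and $\phi(0)=0$, so $\phi(d)\le d\,\phi(\Delta)/\Delta$. The in-degrees sum to at most $n\Delta/2$. Therefore

$$|\mathcal K(G)|\le1+n+\tfrac n2\,\phi(\Delta)=n2^\Delta+1-\tfrac{n\Delta}2\le n2^\Delta .$$

Lemma 6 applies with $N=n2^\Delta$. ∎

Theorem 1 gives an estimator that is told neither $k$ nor $\Delta$. Let $\widehat P_M$ be the empirical distribution of $M$ independent samples. Search the structures $\mathbf H$ in order of increasing $D(\mathbf H)$. Return the first one that has a normalized parameter $\eta\in\overline\Theta_{\mathbf H}$ with $\|\Phi_{\mathbf H}(\eta)-\widehat P_M\|_2\le M^{-1/4}$, together with such an $\eta$. Each test is decidable by real quantifier elimination. The search ends because a complete DAG fits exactly.

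**Corollary 2.** *Under the hypotheses of Theorem 1, the following holds with probability one for almost every $\theta$. Up to relabeling, the estimator eventually returns the correct number of classes and the correct MEC for each class, and its weights and class distributions converge to the true ones.*

*Proof.* Let $P$ be the true distribution. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually $\|\widehat P_M-P\|_2\le M^{-1/4}$. From then on, the returned structure is one of the finitely many with $D(\mathbf H)\le D(\mathbf G)$. Their normalized parameter sets are compact. So every subsequence of outputs has a further subsequence with constant $\mathbf H$ and convergent $\eta$. The limit represents $P$, and Theorem 1 identifies it with the true mixture. ∎

## 5 LOWER BOUNDS

In this section the variables are binary and all classes share one DAG. Both obstructions use the same criterion.

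**Lemma 8.** *Let $G$ and $H$ have maximum degree at most $\Delta$ and different MECs. Suppose $\Phi_G(\theta_0)=\Phi_H(\eta_0)=P$ for positive parameters $\theta_0,\eta_0$. Suppose also that, near these parameters, both maps are submersions into the same submanifold $\mathcal S\subseteq\mathbb T$. Then $(n,\Delta,k)$ is not generically identifiable.*

*Proof.* Suppose a map as in Definition 1 exists. In suitable charts near $\theta_0$, $\Phi_G$ is a coordinate projection onto a neighborhood of $P$ in $\mathcal S$. By Fubini's theorem, almost every point of that neighborhood has a preimage outside the exceptional set for $G$. The map therefore returns the MEC of $G$ almost everywhere near $P$ in $\mathcal S$. The same holds for $H$, a contradiction. ∎

### 5.1 Two Cliques

**Lemma 9.** *If $2\le n\le2\Delta+2$, then $(n,\Delta,k)$ is not generically identifiable.*

*Proof.* Let $A$ consist of the first $\min\{n,\Delta+1\}$ vertices and $B$ of the rest, which may be empty. Let $G$ be the disjoint union of the complete DAGs on $A$ and $B$, oriented in increasing order. Obtain $H$ by deleting the edge $1\to2$. Both graphs have degree at most $\Delta$, and their skeletons differ. The collection $\mathcal C(G)$ consists of all subsets of $A$ and all subsets of $B$, and $\mathcal C(H)=\mathcal C(G)\setminus\{\{1,2\}\}$.

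View $\mathbb T=\mathbb T_A\otimes\mathbb T_B$ as a space of matrices. Both mixture maps take values of rank at most $\rho=\min\{k,2^{|A|},2^{|B|}\}$. Choose positive weights and positive product distributions $p^u=a_u\otimes b_u$ such that $P=\sum_u\pi_up^u$ has rank $\rho$ and $p^u_v\ne p^{u'}_v$ for all $v$ and $u\ne u'$. Almost every choice works by (F1), since point masses attain rank $\rho$.

Near this parameter both maps take values in the manifold $\mathcal S$ of matrices of rank $\rho$. Its tangent space at $P$ is

$$\operatorname{col}(P)\otimes\mathbb T_B+\mathbb T_A\otimes\operatorname{row}(P).$$

By (4), the image of $d\Phi_H$ is

$$W=\sum_u\big(L_u\otimes b_u+a_u\otimes\mathbb T_B\big),$$

where $L_u\subset\mathbb T_A$ is the hyperplane on which the $\{1,2\}$-component with respect to $a_u$ vanishes. For $u'\ne u$, that component of $a_{u'}$ is

$$(p^{u'}_1-p^u_1)\otimes(p^{u'}_2-p^u_2)\otimes\bigotimes_{v\in A\setminus\{1,2\}}p^u_v\ \ne\ 0.$$

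So $a_{u'}\notin L_u$. But $a_{u'}\otimes b_u\in a_{u'}\otimes\mathbb T_B\subseteq W$, and hence $\mathbb T_A\otimes b_u\subseteq W$ for every $u$. Thus $W$ contains the tangent space of $\mathcal S$. The image of $d\Phi_G$ contains $W$, so both maps are submersions and Lemma 8 applies. ∎

### 5.2 Many Classes

**Lemma 10.** *Suppose $n\ge2\Delta+3$ and $20\cdot2^n\le kn2^\Delta$. There is a DAG $G$ of maximum degree $\Delta$ such that $\sum_{u\le k}E_{\mathcal C(G)}(p^u)=\mathbb T$ for almost every tuple of product distributions.*

The graph is a union of complete bipartite graphs and isolated vertices. Appendix B.4 gives the proof.

**Theorem 2.** *Let $n\ge2$. If $n\le2\Delta+2$ or $20\cdot2^n\le kn2^\Delta$, then $(n,\Delta,k)$ is not generically identifiable.*

*Proof.* By Lemma 9 we may assume $n\ge2\Delta+3$. The graph $G$ of Lemma 10 has both an edge and a non-edge, so permuting its vertices gives a DAG $H$ with a different skeleton. The conclusion of Lemma 10 holds for $H$ as well. Choose a product parameter that satisfies it for both graphs. There the two mixture maps have the same value, and by (4) both are submersions into $\mathbb T$. Apply Lemma 8 with $\mathcal S=\mathbb T$. ∎

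Appendix B.5 derives Corollary 1 from Theorems 1 and 2.

## 6 DISCUSSION

The two terms of (6) correspond to the two obstructions. The term $kn2^\Delta$ is necessary up to a factor of $20$. The term $2n^24^\Delta$ is necessary up to a factor of order $n^2$. For $3\le k<\Delta2^\Delta$ this leaves a gap of at most $2\lg\Delta+O(1)$ variables, which we have not closed.

The upper bound depends little on out-degree. If all in-degrees are at most $d$, then $|\mathcal K(G)|\le n2^{d+1}$. Lemmas 2 and 6 then give identifiability by parsimony under (6) with $\Delta$ replaced by $d+1$, provided that no vertex is adjacent to all others. Graphs with large hubs are therefore covered.

Our results are information-theoretic. For fixed $\Delta$ and $k$, the algorithm of Mazaheri et al. runs in polynomial time in the range (1). We give neither a comparable algorithm nor a bound on the sample size. Finding a practical method near the threshold remains open.

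## References

- B. Ådlandsvik. Varieties with an extremal number of degenerate higher secant varieties. *J. Reine Angew. Math.* 392, 1988.
- Y. Alexandr, J. I. Coons and N. Sturma. Mixtures of discrete decomposable graphical models. *Algebraic Statistics* 15, 2024.
- E. Allman, C. Matias and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. *Ann. Statist.* 37, 2009.
- A. Anandkumar, D. Hsu, F. Huang and S. Kakade. Learning mixtures of tree graphical models. *NeurIPS*, 2012.
- C. Bocci, L. Chiantini and G. Ottaviani. Refined methods for the identifiability of tensors. *Ann. Mat. Pura Appl.* 193, 2014.
- M. V. Catalisano, A. V. Geramita and A. Gimigliano. Ranks of tensors, secant varieties of Segre varieties and fat points. *Linear Algebra Appl.* 355, 2002.
- L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM J. Matrix Anal. Appl.* 33, 2012.
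- L. Chiantini, G. Ottaviani and N. Vannieuwenhoven. An algorithm for generic and low-rank specific identifiability of complex tensors. *SIAM J. Matrix Anal. Appl.* 35, 2014.
- J. Draisma. A tropical approach to secant dimensions. *J. Pure Appl. Algebra* 212, 2008.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- S. Gordon, B. Mazaheri, Y. Rabani and L. Schulman. Causal inference despite limited global confounding via mixture models. *CLeaR*, 2023.
- S. Lee and Y. Gu. Beyond local independence: high-dimensional latent class graphical models with shared block structure. arXiv:2606.29631, 2026.
- A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. Preprint, 2022.
- B. Mazaheri, S. Gordon, Y. Rabani and L. Schulman. Causal discovery in mixtures of populations. *UAI*, 2026. arXiv:2311.07454.
- C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.
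- G. Nenashev. A note on Fröberg's conjecture for forms of equal degrees. *C. R. Math.* 355, 2017.
- B. Saeed, S. Panigrahi and C. Uhler. Causal structure discovery from distributions arising from mixtures of DAGs. *ICML*, 2020.
- P. Spirtes, C. Glymour and R. Scheines. *Causation, Prediction, and Search*. MIT Press, 2000.
- E. Stanghellini and B. Vantaggi. Identification of discrete concentration graph models with one hidden binary variable. *Bernoulli* 19, 2013.
- M. Studený, R. Hemmecke and S. Lindner. Characteristic imset: a simple algebraic representative of a Bayesian network structure. *PGM*, 2010.
- A. Taveira Blomenhofer and A. Casarotti. Nondefectivity of invariant secant varieties. arXiv:2312.12335, 2023.
- A. Taveira Blomenhofer and A. Casarotti. On defectivity of joins, reducible secants and Fröberg's conjecture. arXiv:2509.10443, 2025.

## A Worked Example

Take $\Delta=1$, $k=2$ and $n=4$. Let $G$ have the edges $1\to2$ and $3\to4$, and let $H$ have only $3\to4$. A positive mixture over $H$ has the form $P=a_1\otimes b_1+a_2\otimes b_2$. Here $a_1,a_2$ are product distributions on variables $1,2$, and $b_1,b_2$ are positive functions of variables $3,4$. For small $\varepsilon>0$,

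$$P=(a_1+\varepsilon a_2)\otimes\frac{b_1-\varepsilon b_2}{1-\varepsilon^2}+(a_2+\varepsilon a_1)\otimes\frac{b_2-\varepsilon b_1}{1-\varepsilon^2}.$$

This is a positive mixture over $G$. If $a_1$ and $a_2$ differ in both marginals, then variables $1$ and $2$ are dependent in each new class. Lemma 9 shows that this ambiguity affects open sets of parameters in both models. By Theorem 1, a fifth variable makes every DAG of degree at most one generically identifiable.

## B Deferred Proofs

### B.1 Proof of Lemma 2

Only finitely many structures satisfy $D(\mathbf H)\le D(\mathbf G)$, so fix one, $\mathbf H=(H_1,\dots,H_\ell)$. Call $(\theta,\eta)\in\Theta_{\mathbf G}\times\overline\Theta_{\mathbf H}$ *bad* if $\theta$ is rigid, $\Phi_{\mathbf G}(\theta)=\Phi_{\mathbf H}(\eta)$, and the conclusion of Definition 2 fails. The bad pairs form a semialgebraic set. By Lemma 1 it suffices to show that its projection to $\Theta_{\mathbf G}$ is null. Suppose it is not.

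**Step 1: the two parameters determine each other locally.** By (F2), there are a nonempty open set $O\subseteq\Theta_{\mathbf G}$ and a $C^1$ map $\eta(\cdot)$ on $O$ such that every pair $(\theta,\eta(\theta))$ is bad. The chain rule gives

$$d\Phi_{\mathbf G}=d\Phi_{\mathbf H}\circ d\eta.$$

By (R1), $d\eta$ is injective. Hence $D(\mathbf H)=D(\mathbf G)$, the map $d\eta$ is invertible, and the image of $d\Phi_{\mathbf H}$ at $\eta(\theta)$ equals $W(\theta)$.

Shrink $O$ so that $\eta(\cdot)$ is a diffeomorphism onto an open set. That set lies in the interior $\Theta_{\mathbf H}$ of $\overline\Theta_{\mathbf H}$. We may now use either $\theta$ or $\eta$ as coordinates on $O$. Let $f_u=\pi_up_{q^u}$ be the weighted classes of $\theta$, and let $y_1,\dots,y_\ell$ be those of $\eta$.

**Step 2: each $y_j$ lies in the span of the $f_u$.** Multiply the $j$th weight of $\eta$ by $t$ near $1$, and let $\theta(t)$ be the corresponding curve. Rescaling a weight leaves the image of $d\Phi_{\mathbf H}$ unchanged, so $W(\theta(t))=W(\theta)$.

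For every $\zeta$ we therefore have $\partial_\zeta\Phi_{\mathbf G}(\theta(t))\in W(\theta)$. Differentiating at $t=1$ gives $\partial_{\dot\theta}\partial_\zeta\Phi_{\mathbf G}(\theta)\in W(\theta)$. By (R2), $\dot\theta$ is a weight direction. Hence

$$y_j=d\Phi_{\mathbf G}(\dot\theta)=\sum_uc_{ju}f_u \tag{7}$$

for some scalars $c_{ju}$. The $f_u$ are linearly independent by (R1). So the $c_{ju}$ are $C^1$ functions on $O$, and $\sum_jy_j=\sum_uf_u$ gives $\sum_jc_{ju}=1$. Shrink $O$ so that each $c_{ju}$ vanishes either everywhere or nowhere.

**Step 3: each $f_u$ contributes to exactly one $y_j$.** Differentiate (7) along any direction of $\eta$ that fixes the parameters of class $j$:

$$0=\sum_u\big(\dot c_{ju}f_u+c_{ju}\dot f_u\big).$$

The right side is $d\Phi_{\mathbf G}(\omega)$ for a direction $\omega$ whose table part in class $u$ is $c_{ju}\dot q^u$. By (R1), $\dot q^u=0$ whenever $c_{ju}\ne0$.

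Suppose $c_{ju}\ne0$ and $c_{j'u}\ne0$ with $j\ne j'$. Every direction of $\eta$ is the sum of one that fixes class $j$ and one that fixes class $j'$. So $\dot q^u=0$ in every direction. This is impossible, since $\theta$ is a coordinate system on $O$.

Thus for each $u$ exactly one $c_{ju}$ is nonzero, and it equals $1$. We obtain a partition $I_1,\dots,I_\ell$ of $\{1,\dots,k\}$ with

$$y_j=\sum_{u\in I_j}f_u\quad\text{on }O.$$

No $I_j$ is empty, because $y_j\ne0$.

**Step 4: each $I_j$ is a singleton.** Condition (R2) implies $W(\theta)\ne\mathbb T$, so $D(\mathbf H)=D(\mathbf G)<|\mathcal X|$. A class with a complete DAG has $|\mathcal X|$ parameters. Hence $H_j$ has two nonadjacent vertices $v,w$, and they are d-separated by some set $C$.

The equations for independence of $v$ and $w$ given $C$ hold for $\sum_{u\in I_j}f_u$ on the open set $O$. They are polynomial in $\theta$, so they hold on all of $\overline\Theta_{\mathbf G}$. If $|I_j|\ge2$, some parameter in $\overline\Theta_{\mathbf G}$ makes this sum equal to $\mathbf 1_x+\mathbf 1_{x'}$, where $x$ and $x'$ differ exactly at $v$ and $w$. That tensor violates the independence. So $|I_j|=1$.

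**Step 5: the graphs are equivalent.** We now have $\ell=k$ and, after relabeling, $y_u=f_u$ on $O$. In particular, the weights and class distributions agree. As in Step 4, every independence implied by $H_u$ holds for all tables of $G_u$. The converse also holds, because $\eta$ ranges over an open set. By (F3), $G_u$ and $H_u$ have the same d-separations.

The pairs $(\theta,\eta(\theta))$ are therefore not bad, a contradiction. ∎

### B.2 Proof of Lemma 4

Suppose the sum fails to be direct on a set of positive measure. Then, for some $i$, the space $g_iA_i$ meets $\sum_{u\ne i}g_uA_u$ nontrivially on a set of positive measure. Put $A=A_i$.

For a list $\mathcal B=(B_1,\dots,B_r)$ of subspaces and $g\in\Gamma^r$, put $Y(g)=\sum_jg_jB_j$. By (F1), both $\dim Y(g)$ and $\dim(A+Y(g))$ are constant almost everywhere. Hence so is $\dim(A\cap Y(g))$, and we call this value $a(\mathcal B)$. Translation by an element of $\Gamma$ preserves null sets. Fixing $g_i$ by Fubini's theorem and translating by $g_i^{-1}$, we get $a(\mathcal B_0)\ge1$ for $\mathcal B_0=(A_u)_{u\ne i}$.

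Starting from $\mathcal B_0$, append a further copy of a member of the list whenever doing so increases $a$. Since $a\le\dim A$, this stops after at most $\dim A-1$ steps, at a list $\mathcal B$. We claim that for this list $Y(g)$ is the whole space for almost every $g$.

Let $\tilde g$ be $g$ with $g_j$ replaced by a new element $g_j'$. Both $A\cap Y(g)$ and $A\cap Y(\tilde g)$ lie in $A\cap(Y(g)+g'_jB_j)$. Since the process has stopped, all three spaces have dimension $a(\mathcal B)$ for almost every $(g,g_j')$. So they coincide. Replacing the coordinates one at a time gives

$$A\cap Y(g)=A\cap Y(g')\quad\text{for almost every }(g,g').$$

By Fubini's theorem, some fixed $z\ne0$ lies in $Y(g)$ for almost every $g$.

For $\gamma\in\Gamma$ we have $\gamma Y(g)=Y(\gamma g_1,\dots,\gamma g_r)$. So $\gamma z$ also lies in $Y(g)$ for almost every $g$. Invertible matrices span all $2\times2$ matrices, so $\Gamma$ spans all linear maps of $(\mathbb R^2)^{\otimes n}$. Finitely many of the vectors $\gamma z$ therefore span the space, which proves the claim.

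Counting dimensions in $\mathcal B$ now gives

$$2^n\le\sum_{u\ne i}\dim A_u+(\dim A_i-1)\max_{u\ne i}\dim A_u .$$

If $A_i$ is the subspace with bound $2N$, the right side is at most $(k-1)N+(2N-1)N$. Otherwise it is at most $kN+(N-1)\cdot 2N$. Both expressions equal $(k-2)N+2N^2$, which is less than $N(k+2N)$. This contradicts the hypothesis. ∎

### B.3 Proof of Lemma 7

Choose a product parameter with classes $p,p'$ such that $p_v\ne p'_v$ for every $v$. Extend $p_v,p'_v$ to a basis of $\mathbb R^{\mathcal X_v}$, and take the product basis of $\mathbb T$. For a basis tensor $b=\bigotimes_vb_v$, put

$$S(b)=\{v:b_v\ne p_v\},\qquad S'(b)=\{v:b_v\ne p'_v\}.$$

Then $S(b)\cup S'(b)=\mathbf V$. Let $\mathcal K$ and $\mathcal K'$ be closed under taking subsets. By (2), $E_{\mathcal K}(p)$ is spanned by the $b$ with $S(b)\in\mathcal K$, and likewise for $p'$. Hence

$$E_{\mathcal K}(p)\cap E_{\mathcal K'}(p')=\operatorname{span}\{b:S(b)\in\mathcal K,\ S'(b)\in\mathcal K'\}. \tag{8}$$

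Write $E_{\le a}$ for the sum of the $E_S$ with $|S|\le a$. Since $n\ge2\Delta+3$, (8) gives

$$E_{\le\Delta+1}(p)\cap E_{\le\Delta+1}(p')=0. \tag{9}$$

This proves (R1).

For (R2), every vertex has a non-neighbor, so we may assume (5) and show that each $h^u_w$ vanishes. By symmetry it suffices to treat the first class. We use the notation $t_S,h_w$ of Lemma 3 and take all components with respect to $p$. By (5), $h_w=e_w+e'_w$ with $e_w\in E_{\mathcal C(G_1)}(p)$ and

$$e'_w\in E_{\le\Delta+2}(p)\cap E_{\mathcal K(G_2)}(p').$$

By (8), $e'_w$ is a combination of tensors $b$ with $|S(b)|\le\Delta+2$ and $\mathbf V\setminus S(b)\in\mathcal K(G_2)$. Such a tensor has a nonzero $T$-component only if $T\subseteq S(b)$. Since $e_w\in E_{\le\Delta+1}(p)$, we conclude:

$(*)$ If $|T|=\Delta+2$ and $\mathbf V\setminus T\notin\mathcal K(G_2)$, then the $T$-component of $h_w$ vanishes.

Now let $S\in\mathcal C_v$ for $G_1$, with $|S|=\Delta+1$, and put $R=\mathbf V\setminus S$. The vertex $v$ has $\Delta$ parents in $S$, so every vertex of $R$ is a non-neighbor of $v$. Also $|R|\ge\Delta+2\ge3$.

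We claim that $R\setminus\{w\}\notin\mathcal K(G_2)$ for some $w\in R$. Otherwise each $R\setminus\{w\}$, having at least $\Delta+1$ elements, equals the set $F_a$ in $G_2$ of its last vertex $a$. Take $a$ to be the last vertex of $R$ in a topological order of $G_2$, and take distinct $w,w'\in R\setminus\{a\}$. Then $R\setminus\{w\}=F_a=R\setminus\{w'\}$, which is false.

For the $w$ given by the claim, $(*)$ with $T=S\cup\{w\}$ and Lemma 3(c) give $t_S=0$. This holds for every $S\in\mathcal C(G_1)$ of size $\Delta+1$, so every $h_w$ lies in $E_{\le\Delta+1}(p)$. By (9), $e'_w=0$. Then $h_w=e_w\in E_{\mathcal C(G_1)}(p)$, which forces $h_w=0$. ∎

### B.4 Proof of Lemma 10

**The graph.** Let $G$ consist of $\lfloor n/(2\Delta)\rfloor$ disjoint copies of $K_{\Delta,\Delta}$, each directed from one side to the other, together with isolated vertices. Let $B$ be the set of vertices that have parents, $m=|B|$, and $R=\mathbf V\setminus B$. Then

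$$\max\{\Delta,n/4\}\le m\le n/2.$$

By (F1), it suffices to find at most $k$ points $z\in\mathbb F_2^n$ whose spaces $E_{\mathcal C(G)}(\mathbf 1_z)$ span $\mathbb T$. Let $e_v$ denote the $v$th unit vector. By (3), the space at $z$ contains $\mathbf 1_z$ and every difference

$$\mathbf 1_x-\mathbf 1_{x+e_v},\quad\text{where }x\text{ agrees with }z\text{ outside }\mathrm{Pa}(v). \tag{10}$$

**Three sets of points.** Every cube $\mathbb F_2^r$ has a dominating set of size at most $2^{r+1}/r$. Indeed, with $j=\lfloor\lg(r+1)\rfloor$, take the $2^{r-j}$ points whose first $2^j-1$ coordinates form a Hamming codeword. Let $Q_R$ be such a set in $\mathbb F_2^R$.

Next take such a set in $\mathbb F_2^B$, and consider the spanning subgraph formed by the cube edges that touch it. Each component contains a point of the set. If there are several components, adding an endpoint of a cube edge between two of them reduces their number. We thus obtain $Q_B\subseteq\mathbb F_2^B$, of size at most $2^{m+2}/m$, whose incident edges connect the whole cube.

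Finally, define a linear map $\mathbb F_2^R\to\mathbb F_2^\Delta$ by sending the $\Delta$ parent vertices of each copy to the standard basis and the isolated vertices to zero. Its kernel $Y$ has $2^{n-m-\Delta}$ points. For each $v\in B$, every point of $\mathbb F_2^R$ agrees with some point of $Y$ outside $\mathrm{Pa}(v)$.

**Spanning.** Use the points of $Y\times Q_B$ and $Q_R\times\{0\}$. By (10), the first group supplies $\mathbf 1_{(y,b)}-\mathbf 1_{(y,b+e_v)}$ for all $y\in\mathbb F_2^R$, $b\in Q_B$ and $v\in B$. By connectivity, the span contains $\mathbf 1_{(y,b)}-\mathbf 1_{(y,0)}$ for all $y$ and $b$. The second group supplies $\mathbf 1_{(y,0)}$ for all $y$, since $Q_R$ is dominating. Together they span $\mathbb T$.

The number of points used is at most

$$2^{n-m-\Delta}\cdot\frac{2^{m+2}}m+\frac{2^{n-m+1}}{n-m}\ \le\ (16+4)\,\frac{2^{n-\Delta}}n\ \le\ k.\qquad∎$$

### B.5 Proof of Corollary 1

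Put $s=\Delta+\lg k\ge2$, so that $\lambda=s+\lg s$ and $2^s=k2^\Delta$. The functions $2^x/x$ and $2^x/x^2$ are increasing for $x\ge3$.

**Upper bound.** At $x=\lambda+3\le4s$ we have $2^x=8s2^s\ge2xk2^\Delta$. At $x=2\Delta+2\lg\Delta+9\le11\Delta$ we have $2^x=512\Delta^24^\Delta\ge4x^24^\Delta$. If $n$ is at least both values, each term on the right of (6) is at most $2^{n-1}$. Theorem 1 then applies.

**Lower bound.** Theorem 2 covers $2\le n\le2\Delta+2$, which includes $2\le n\le4$. Suppose $5\le n\le x:=\lambda-6$. Then $\lambda\ge11$, so $s\ge8$ and $x\ge s/2$. Hence

$$\frac{2^n}{n}\le\frac{2^x}{x}\le\frac{2^s}{32}=\frac{k2^\Delta}{32},$$

and Theorem 2 applies again. The asymptotic formula follows from the two bounds.

**Special cases.** If $k\ge\Delta2^\Delta$, then $s\ge2\Delta+\lg\Delta$ and $\lambda\ge2\Delta+2\lg\Delta+1$. So $\lambda-6<n^*\le\lceil\lambda+8\rceil<\lambda+9$. If $k=2$, Theorem 1 applies for all $n\ge2\Delta+3$, and Theorem 2 applies at $n=2\Delta+2$. ∎
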